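# Every Finite Connected Complex Is a Limit Set of Restarted Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Apply conjugate gradients, restarted every $s$ steps, to a symmetric positive definite system in exact arithmetic, and let $\Omega$ be the set of limit points of the even normalized residuals. Forsythe proved that $\Omega$ is connected and conjectured that it is a point. The conjecture is now known to hold exactly for $s\le3$. We show that for long restarts $\Omega$ can have the topology of any finite connected complex. For every $d\ge1$ and $s\ge10d+6$ there are one diagonal matrix and one $d$-cube embedded in the unit sphere such that every connected union of closed faces of the cube equals $\Omega$ for a suitable initial residual. Hence every compact connected smooth manifold is homeomorphic to a limit set for all sufficiently large $s$. For the same matrix, the intersection of $\Omega$ with a middle section of the cube can be any nonempty compact subset of that section. The initial residuals are specially chosen. The proof uses no computer assistance.

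## Contents

1. Introduction
2. Preliminaries
3. Overview
4. Proof of the Main Theorem

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite. Conjugate gradients (CG) with restart length $s$ chooses $x_{k+1}$ to minimize $\frac12x^TAx-b^Tx$ on

$$x_k+\operatorname{span}\{r_k,Ar_k,\dots,A^{s-1}r_k\},\qquad r_k=b-Ax_k .$$

If the iteration does not terminate, put $y_k=r_k/\|r_k\|_2$ and let $\Omega(r_0)$ be the set of subsequential limits of $y_{2k}$.

Forsythe showed that $\Omega(r_0)$ is compact and connected, and conjectured that it is a single point [For68]. Colbrook, Stepaniants, and Townsend disproved this for every $s\ge4$ [CST26b]. The question behind the conjecture therefore remains: what do the residual directions converge to? The iteration has monotone quantities, its restart polynomials converge on each parity, and all limit points lie on exact two-cycles. One might thus expect $\Omega$ to be simple, for instance contractible. We show that these constraints exclude no finite connected complex.

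**Theorem 1.1 (Prescribed limit sets).** *Let $d\ge1$, $s\ge10d+6$, and $n=s+5d+4$. There are a diagonal positive definite $A\in\mathbb R^{n\times n}$ with simple spectrum and a topological embedding $\iota$ of $[-1,1]^d$ in the unit sphere, whose squared coordinates are affine in each variable, such that the following hold for CG with restart length $s$ in exact arithmetic.*

1. *For every nonempty connected union $K$ of closed faces of $[-1,1]^d$, there is an $r_0$ with $\Omega(r_0)=\iota(K)$.*
2. *For every nonempty compact $K\subset[-1,1]^{d-1}$, there is an $r_0$ with $\Omega(r_0)\subset\iota([-1,1]^d)$ and*
$$\Omega(r_0)\cap\iota\big([-1,1]^{d-1}\times\{0\}\big)=\iota(K\times\{0\}).$$

*In both cases every coordinate of every residual is nonzero.*

**Corollary 1.2 (Complexes and manifolds).** *Every finite connected simplicial complex with $d$ vertices is homeomorphic to a limit set $\Omega(r_0)$, for each $s\ge10d+6$. Every compact connected smooth manifold is homeomorphic to a limit set for all sufficiently large $s$.*

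Thus the residual directions can accumulate exactly on a sphere, a Klein bottle, or a surface of any genus. Part 2 shows that a limit set can also have an arbitrary fractal cross-section. The matrix does not depend on $K$, so all information about $K$ is carried by the initial residual. The order in which faces are visited can be prescribed as well (Proposition 4.13).

We make no claim about typical initial residuals, and the bound on $s$ is not optimized. We do not decide whether every finite-dimensional compact connected set is itself homeomorphic to a limit set.

**Earlier work on this iteration.** Akaike proved convergence to a two-cycle for $s=1$ [Aka59]. The formulation through spectral measures and the general structure of limit points are developed in [For68, PWZ09, FLT23]. Convergence of the restart polynomials is due to Zhuk; see [CST26b, Lemma 2.1]. The case $s=2$ is proved in [Pen26, CST26a, FLLT26], and the case $s=3$ in [CST26b].

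Our starting point is [Pen26]. That paper parametrizes a segment of two-cycles by a barycentric coordinate. It identifies eigenvalues with two-restart multiplier $-1$ as the obstacle to convergence, and removes them with a logarithmic cocycle. Here we keep many such eigenvalues and use their logarithmic weights to control $d$ barycentric coordinates.

The closest earlier result is the counterexample in [CST26b]. It also uses eigenvalues with multiplier $-1$ and a limiting differential equation. A computer-certified Hopf bifurcation gives a periodic solution, and the limit set is an image of that solution. Our orbits lie in a different asymptotic regime and make infinitely many independent choices.

**Related constructions elsewhere.** Any nonincreasing finite convergence curve is possible for GMRES, with a matrix that depends on the curve [GPS96]. Theorem 1.1 concerns infinitely many restarts with one symmetric matrix. Three ideas in its proof come from dynamical systems:

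- the passage from exponential walls to a billiard, familiar from Mixmaster cosmology [DHN03];
- the covering argument used for blenders [BD96];
- topological shooting, in the spirit of covering relations [ZG04].

We prove the forms we need.

**Method and organization.** Near a cube of two-cycles, the logarithms of the small spectral weights follow a billiard. We design the spectrum so that the billiard can be steered, and then find exact orbits that follow it. Section 2 sets notation, Section 3 outlines the argument, and Section 4 contains the proof.

## 2 Preliminaries

**Spectral weights.** Let $w$ be a probability vector on a finite set of real *nodes*, with at least $s+1$ positive entries. Let $p_w$ be its monic orthogonal polynomial of degree $s$, and put

$$H(w)=\int p_w^2\,dw,\qquad Tw=\frac{p_w^2\,w}{H(w)},\qquad M_w=\frac{p_w\,p_{Tw}}{\sqrt{H(w)H(Tw)}} .$$

Suppose the nodes are the entries of a positive diagonal matrix $A$, and $w$ lists the squared coordinates of $y_k$. Then $r_{k+1}=p_w(A)r_k/p_w(0)$, and $p_w(0)$ has sign $(-1)^s$. Hence

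$$y_{k+2}=M_w(A)y_k,\qquad T^2w=M_w^2\,w. \tag{1}$$

Translating all nodes does not change the weight iteration, so we allow negative nodes until the end. A *step* is one application of $T^2$.

**The displacement measure.** Put $\nu(w)=(M_w-1)^2w$, with total mass $|\nu|$. For $\deg g<s$,

$$\int(M_w-1)p_wg\,dw=0,\qquad \int(M_w-1)\,dw=\sqrt{\frac{H(w)}{H(Tw)}}-1=-\frac{|\nu|}2, \tag{2}$$

$$\int(p_{T^2w}-p_w)\,g\;d(T^2w)=-\int p_wg\,d\nu. \tag{3}$$

Indeed, $\int M_wp_wg\,dw$ is a multiple of $\int p_{Tw}g\,d(Tw)=0$. Also $\int p_wp_{Tw}\,dw=H(w)$ and $\int M_w^2\,dw=1$. This gives (2), and expanding $(M_w-1)^2$ gives (3). Equivalent identities appear in [CST26b, Lemma 2.1].

**Standard tools.** Besides the theorems of Brouwer and Sard, we use two facts.

- A continuous map from a closed subset of a metric space to a compact convex subset of $\mathbb R^m$ extends continuously, with values in that set (Tietze).
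- Suppose finitely many linear maps send a closed pointed convex cone in $\mathbb R^m$, minus the origin, into its interior. Then the projective diameter of the image of the cone under a product tends to zero uniformly with the length of the product [Bir57].

The norm $\|\cdot\|$ is the maximum norm or its operator norm. For polynomials it is applied to the coefficients.

## 3 Overview

**A cube and its slow motion.** We choose the limiting polynomials $P,\tilde P$ and the limiting value $h$ of $H$ first, and the spectrum afterwards. Nodes with $P\tilde P=h$ support a $d$-cube of fixed points of $T^2$. Nodes with $P\tilde P=-h$ carry no limiting mass, but they exert a force on the position in the cube.

**A billiard at each vertex.** Near a vertex, the logarithms of the small weights move almost linearly. When the weight of a node with $P\tilde P=-h$ becomes noticeable, the velocity undergoes a linear reflection. We arrange two families of commuting reflections that act in alternation. In each round we may select any subset of $d+1$ optional reflections. Earlier selections steer the position of the billiard, and later selections determine the required velocity.

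**Crossing a face.** We steer so that one reflection coincides with the arrival of several weights that vanish at the vertex. The orbit then crosses the corresponding face. Small differences in arrival time select the route, and the usable routes are dense in the face.

**Exact orbits.** Each round shrinks the velocity and enlarges the logarithmic depths. The billiard approximation therefore improves with time, and waiting at a vertex gives any desired accuracy. A fixed-point argument joins infinitely many crossings into one exact orbit.

The construction has parameters $J,c$ (large) and $\delta,\varepsilon,h$ (small), chosen in that order after $d$ and $s$.

## 4 Proof of the Main Theorem

### 4.1 A cube of two-cycles and its slow equation

**Definition 4.1 (Configuration).** Let $P,\tilde P$ be real and monic of degree $s$, and let $h>0$. Suppose $Q=P\tilde P$ has $2s$ simple real roots. The components of $\{Q<0\}$ are *wells*, and the bounded components of $\{Q>0\}$ are *hills*. We require each well to join a root of $P$ to a root of $\tilde P$, and each hill to contain two roots of $Q-h$.

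Designate $d$ hills as *free*. The *equality nodes* are the following $s+1+d$ roots of $Q-h$: the two outermost roots, both roots $\lambda_j^-<\lambda_j^+$ in the $j$th free hill, and one root in each other hill. The remaining nodes are *resonant nodes*, chosen among the roots of $Q+h$.

Let $L$ be the monic polynomial whose roots are the equality nodes. Parametrize $\zeta_j\in[\lambda_j^-,\lambda_j^+]$ affinely and increasingly by $\chi_j\in[-1,1]$, and put

$$R(z)=\prod_{j=1}^d(z-\zeta_j),\quad G=\frac{R\tilde P}{L},\quad \tilde G=\frac{RP}{L},\quad \varrho=\frac P{\tilde P},\quad M_\star=\frac Qh .$$

Let $w(\chi)$ consist of the residues of $G$, with zero entries at the resonant nodes.

**Lemma 4.2 (Cube of two-cycles).** *The map $\chi\mapsto w(\chi)$ embeds $[-1,1]^d$ in the probability simplex. The only equality nodes of zero weight are the $\lambda_j^\pm$ with $\chi_j=\pm1$. The measures $w(\chi)$ and $Tw(\chi)$ have Cauchy transforms $G,\tilde G$ and orthogonal polynomials $P,\tilde P$, and $M_{w(\chi)}=M_\star$. Conversely, a probability vector near this cube belongs to it if it has no resonant mass and $M_w=M_\star$.*

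*Proof.* The roots of $R\tilde P$ interlace those of $L$. So the residues are nonnegative, vanish only as stated, and sum to one. At an equality node, $w_\lambda P(\lambda)=hR(\lambda)/L'(\lambda)$. For $\deg f\le s+d$, the sum $\sum_\lambda f(\lambda)/L'(\lambda)$ is the coefficient of $z^{s+d}$ in $f$. Hence $p_w=P$, $H(w)=h$, and $Tw$ consists of the residues of $\tilde G$. The same argument applies to $Tw$.

Conversely, $M_w=M_\star$ makes $p_w$ a divisor of $Q$, and proximity to the cube forces $p_w=P$. Orthogonality then gives $w_\lambda P(\lambda)=hR(\lambda)/L'(\lambda)$ for some $R$ of degree at most $d$. Normalization makes $R$ monic of degree $d$. Nonnegativity at $\lambda_j^\pm$ puts a root of $R$ in each $[\lambda_j^-,\lambda_j^+]$. ∎

For a measure $\nu$ on the nodes, put $\tilde\nu=P^2\nu/h$. Let $\Phi(z)=\sum_\lambda\nu_\lambda/(z-\lambda)$, define $\tilde\Phi$ in the same way from $\tilde\nu$, and set

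$$\mathcal H_{\chi,\nu}(z)=|\nu|+|\tilde\nu|+\sum_{\tilde P(b)=0}\frac{\Phi(b)}{G'(b)(z-b)}+\sum_{P(a)=0}\frac{\tilde\Phi(a)}{\tilde G'(a)(z-a)} .$$

This expression is linear in $\nu$ and analytic in $\chi$ near the closed cube. Write $q_w=M_w-M_\star$.

**Lemma 4.3 (One-step expansion).** *Uniformly in $\chi$, as $w\to w(\chi)$,*

$$q_{T^2w}-q_w=-M_\star\mathcal H_{\chi,\nu(w)}+o(|\nu(w)|).$$

*Proof.* Use subscripts $0,1,2,\dots$ for $w,Tw,T^2w,\dots$. The Gram matrices are uniformly invertible. By (2) and (3), $p_2-p_0=O(|\nu_0|)$ and $M_1-M_0=O(|\nu_0|+|\nu_1|)$. The triangle inequality in $L^2(Tw)$ gives

$$|\nu_1|^{1/2}\le C|\nu_0|^{1/2}+C(|\nu_0|+|\nu_1|).$$

Thus $|\nu_1|=O(|\nu_0|)$. Consequently $\nu_1=\tilde\nu_0+o(|\nu_0|)$, and $\nu_2=\nu_0+o(|\nu_0|)$ because $Q^2=h^2$ at every node.

For a root $a$ of $P$, take $g=P/(z-a)$ in (3). We have

$$\int \frac{P(z)}{z-a}\,dw(\chi)=-\frac{hR(a)}{L(a)}=-\frac{h\tilde G'(a)}{P'(a)} .$$

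Orthogonality therefore gives $(p_2-p_0)(a)/P'(a)=-\tilde\Phi(a)/\tilde G'(a)+o(|\nu_0|)$. In the same way, $(p_3-p_1)(b)/\tilde P'(b)=-\Phi(b)/G'(b)+o(|\nu_0|)$. By (2),

$$\tfrac12\log\frac{H_2H_3}{H_0H_1}=|\nu_0|+|\tilde\nu_0|+o(|\nu_0|).$$

Partial fractions now give the claim. ∎

Rescale $q$ and the step length by a small number $e$, and the resonant weights by $e^2$. Lemma 4.3 and (1) lead to the *slow equation*

$$\dot w_\lambda=2q(\lambda)w_\lambda,\qquad \dot u_\eta=-2q(\eta)u_\eta,\qquad \dot q=-M_\star\mathcal H_{\chi,\nu}. \tag{4}$$

Here $w=w(\chi)$, the index $\lambda$ runs over equality nodes, and $\eta$ runs over resonant nodes. The measure is $\nu_\lambda=w_\lambda q(\lambda)^2$, $\nu_\eta=4u_\eta$. The equation is invariant under multiplying $q$ by $\alpha>0$ and $u$ by $\alpha^2$ while dividing time by $\alpha$.

A solution stays in one open face, whose set of free indices we call $I$. On the support of $w$ it satisfies $2q=\dot R/R$. Put $\varphi=2q/M_\star$, $g_j=-G/(z-\zeta_j)$, and

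$$\Psi(z)=\sum_\eta\frac{4u_\eta}{z-\eta}+\sum_{j\in I}\frac{g_j(\zeta_j)\dot\zeta_j^2}{4(z-\zeta_j)} .$$

Define $\tilde g_j,\tilde\Psi$ using $\tilde G$ and $\tilde u_\eta=-\varrho(\eta)u_\eta$. Let $\Psi_j,\tilde\Psi_j$ omit the term with pole $\zeta_j$.

**Lemma 4.4 (Motion on a face).** *The conditions that $w$ lie in the face and that $2q=\dot R/R$ on its support are preserved by (4). Under these conditions,*

$$\dot\varphi=\partial_t^2\log|R|-2\Psi/G-2\tilde\Psi/\tilde G, \tag{5}$$

$$\ddot\zeta_j=\Big[-\tfrac12(\log g_j\tilde g_j)'\,\dot\zeta_j^2+\frac{2\Psi_j}{g_j}+\frac{2\tilde\Psi_j}{\tilde g_j}\Big]_{z=\zeta_j}\qquad(j\in I). \tag{6}$$

*Proof.* Put $f=\dot R/(2R)$ and $F=\Psi/G+\tilde\Psi/\tilde G$. Comparing residues gives $\Phi=Gf^2+\Psi$, and likewise with tildes. Hence $\Phi/G+\tilde\Phi/\tilde G=2f^2+F$.

The poles of this function at resonant nodes cancel. Its value at infinity and its principal parts at the roots of $Q$ are those of $\mathcal H$. Its remaining poles are simple and lie at the $\zeta_j$, $j\in I$; call their residues $c_j$. Then

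$$\dot\varphi=-2\mathcal H=-4f^2-2F+2\sum_{j\in I}\frac{c_j}{z-\zeta_j}.$$

Let $R$ evolve by $\ddot R/R=2\sum c_j/(z-\zeta_j)$. This gives (5). Since $F$ vanishes on the support of $w$, the constraint is preserved. Finally, $\dot\varphi$ has no pole at $\zeta_j$, so $\ddot\zeta_j=-2\operatorname{Res}_{\zeta_j}F$. This is (6). ∎

### 4.2 Reflections at a vertex

Fix a vertex $\sigma\in\{\pm1\}^d$. Its *small nodes* are the resonant nodes and the $d$ nodes $\lambda_j^{\sigma_j}$. We call the latter *gap nodes* and index them by $j$. There will be fewer than $s$ small nodes. Complete them to $s$ points $\lambda_i$ by auxiliary points that are neither nodes nor roots of $Q$.

Given positive units $n_i$, define the *velocity* $v\in\mathbb R^s$ and, at the small nodes, the *position* $\ell$ by

$$v_i=\frac2{n_i}\log\frac{M_w(\lambda_i)}{M_\star(\lambda_i)},\qquad \ell_i=\frac{\log w_i}{n_i}.$$

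One step increases $\ell_i$ by exactly $v_i$. For the slow equation we use $v_i=\varphi(\lambda_i)/n_i$, and $u_\eta$ in place of $w_\eta$.

**Lemma 4.5 (Vertex coordinates).** *The velocity and the small weights are local coordinates near $w(\sigma)$. There,*

$$|\nu|\le C\Big(\|v\|^2\sum_{\rm gap}w_j+\sum_{\rm resonant}w_\eta\Big),\qquad \|q_w\|\le C\big(\|v\|+|\nu|^{1/2}\big).$$

*Proof.* The functions $1$ and $Pg$, $\deg g<s$, span all functions on the $s+1$ nodes supporting $w(\sigma)$. Let $m$ be the maximum of $|q_w|$ on those nodes, and let $\nu'$ be the $\nu$-mass of the small nodes. By (2) and Cauchy–Schwarz, $m\le C(\sqrt{\nu'}+m^2)$. Hence $m\le C\sqrt{\nu'}$. This proves the first bound, and interpolation at $2s+1$ points proves the second.

If the small weights vanish, then $m=0$. In that case $v$ smoothly determines $q_w$, then the factor $p_w$, and then $w$. So the map from these $s$-dimensional weights to $v$ has a smooth left inverse. The inverse function theorem applies. ∎

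For a solution of (4) at the vertex, (5) becomes

$$\dot\varphi(z)=-8\sum_\eta B(z,\eta)u_\eta,\qquad B(z,\eta)=\frac{\varrho(z)-\varrho(\eta)}{(z-\eta)\tilde G(z)}. \tag{7}$$

In our configuration $B(\eta,\eta)>0$. If only $u_\eta$ is nonzero, then $\partial_t^2\log u_\eta=-8B(\eta,\eta)u_\eta$. Conservation of energy shows that $v_\eta$ is reversed between $t=-\infty$ and $t=+\infty$. The whole velocity undergoes the *reflection*

$$S_\eta v=v+v_\eta k^\eta,\qquad k^\eta_i=-\frac{2n_\eta B(\lambda_i,\eta)}{n_iB(\eta,\eta)},\qquad S_\eta^2=\mathrm{Id}. \tag{8}$$

Distinct nodes with the same value of $\varrho$ do not interact in (7). Their reflections commute, and their combined effect is the product of the reflections, whatever their relative timing.

### 4.3 Choice of the spectrum

For $0\le j,l\le d$, put

$$C_{jl}=\frac{2J^{(j+l)/2}}{J^j+J^l}.$$

The matrix $\mathbf C=(C_{jl})$ is symmetric, has positive entries and unit diagonal, and tends to the identity as $J\to\infty$.

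We use $4d+3$ resonant nodes. The *hubs* are $b_l=-J^l$. The *letters of level $j$* are

$$a_j^-=J^j-3\delta,\qquad a_j^+=J^j+\delta,\qquad a_j^*=J^j+\sqrt\delta,$$

with $a_0^+$ omitted. Put $\sigma_0=-1$. At the vertex $\sigma$, we never use the reflection of $a_j^{-\sigma_j}$.

**Lemma 4.6 (Prescribed reflections).** *Fix $J,c>1$. For $\delta$, then $\varepsilon$, then $h$ sufficiently small, there are a configuration with these resonant nodes and units $n_i$ with the following properties. The function $\varrho$ is constant on the hubs and constant on the letters. At each vertex, the off-diagonal entries of every $k^\eta$ that is used lie within $c^{-10}$ of these values:*

- *$cC_{jl}$ between a letter of level $j$ and the hub $b_l$, in either direction;*
- *$1$ at gap $j$, when $\eta=a_j^{\sigma_j}$;*
- *$0$ otherwise.*

*Proof.* We first define monic polynomials $P_0,\tilde P_0$ by their roots.

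| Center | Roots of $P_0$ | Roots of $\tilde P_0$ |
|---|---|---|
| letter $a$ | $a-\mu_a\varepsilon^2,\ a$ | $a-\varepsilon,\ a+\tau_a\varepsilon$ |
| hub $b$ | $b-\tau_b\varepsilon,\ b+\varepsilon$ | $b,\ b+\mu_b\varepsilon^2$ |
| $x$ | $x-\varepsilon$ | $x+\varepsilon$ |

Here $x$ runs over $J^1,\dots,J^d$ and $s-10d-6$ further fixed points. The auxiliary points of Section 4.2 are fixed away from all centers. Both polynomials have degree $s-d$, and each well of their product has one endpoint of each kind.

Let $\Pi(z)=\prod_{j=1}^d(z-J^j)$. At a letter, $\varepsilon^{-2}|\tilde P_0\Pi|$ extends smoothly to $\varepsilon=0$. There it equals $\tau_a$ times a positive constant that depends only on the centers. The same holds for $\varepsilon^{-2}|P_0\Pi|$ at a hub. By the implicit function theorem, we can choose positive $\tau$'s making all these quantities equal to one. Their limits as $\varepsilon\to0$ do not depend on the $\mu$'s. The numbers

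$$r_a=|\tilde P_0(a)/P_0'(a)|,\qquad r_b=|P_0(b)/\tilde P_0'(b)|$$

equal $(\tau/\mu)(1+O(\varepsilon))$. Choose the $\mu$'s so that $r_a\to cJ^j$ at level $j$ and $r_{b_l}\to cJ^l$.

Next define $\omega_j>0$ by $3\omega_j^2\,|P_0\tilde P_0|(J^j)\,\Pi'(J^j)^2=h$, and put

$$P=P_1\prod_{j=1}^d(z-J^j-2\omega_j),\qquad \tilde P=\tilde P_1\prod_{j=1}^d(z-J^j+2\omega_j).$$

The differences $P_1-P_0$ and $\tilde P_1-\tilde P_0$ have degree less than $4d+3$. They are determined by the interpolation conditions

$$\tilde P=\tilde P_0\Pi,\ \ P=-h/\tilde P\ \text{ at letters};\qquad P=P_0\Pi,\ \ \tilde P=-h/P\ \text{ at hubs}.$$

Both differences are $O(\sqrt h)$. We obtain $Q=-h$ at all resonant nodes, $\varrho=-h/\varepsilon^4$ at letters, and $\varrho=-\varepsilon^4/h$ at hubs.

The new roots insert a hill in the well at $J^j$, where $Q(J^j+\omega_j\chi)=h(4-\chi^2)/3+o(h)$. These are the free hills. In every other hill, choose a root of $Q-h$ that does not tend to a resonant node as $h\to0$. This defines a configuration. Let $L_0$ be the monic polynomial whose roots are the limits of the equality nodes outside the free hills. Put $G_0=\tilde P_0/L_0$ and $\tilde G_0=P_0/L_0$.

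Each resonant node lies in a well whose left endpoint is a root of $P$. Cauchy transforms of positive measures decrease between their poles. Hence $G>0>\tilde G$ and $\varrho'<0$ in such a well, and $B(\eta,\eta)=\varrho'(\eta)/\tilde G(\eta)>0$. Likewise $G_0(J^j)>0>\tilde G_0(J^j)$. As $h\to0$,

$$|\varrho'(a)|\to1/r_a,\qquad \varrho(b)^2/|\varrho'(b)|\to r_b,$$
$$|G(a)|,\ |\tilde G(b)|\asymp1,\qquad |\tilde G(a)|,\ |G(b)|\asymp h .$$

Take $n_\eta=|\varrho'(\eta)|^{1/2}/|\tilde G(\eta)|\asymp1/h$, evaluated at one fixed vertex. Moving $\chi$ changes this expression by a factor $1+O(\sqrt h)$. By (7) and (8), both entries between a letter $a$ and a hub $b$ tend to $2\sqrt{r_ar_b}/(a-b)$. This tends to $cC_{jl}$ as $\varepsilon\to0$ and then $\delta\to0$.

On $[\lambda_j^-,\lambda_j^+]$, with affine coordinate $\chi$, we have

$$g_j=\frac{G_0(J^j)(2+\chi)}{\omega_j(1-\chi^2)}\,(1+O(\sqrt h)),\qquad \tilde g_j=\frac{|\tilde G_0(J^j)|(2-\chi)}{\omega_j(1-\chi^2)}\,(1+O(\sqrt h)). \tag{9}$$

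The error factors are estimated in $C^1[-1,1]$. At the gap node, $G$ therefore tends to $-G_0(J^j)/2$ if $\sigma_j=-1$, and to $3G_0(J^j)/2$ if $\sigma_j=1$. Put

$$n_j=\frac{4\sqrt{cJ^j}}{3\delta\,G_0(J^j)} .$$

For a letter $a$, formula (8) gives

$$k^a_j=-\frac{2\sqrt{r_a}}{n_j\,G(\lambda_j^{\sigma_j})\,(J^j-a)}+o(1).$$

After $\varepsilon\to0$, this is $1$ for $a=a_j^{\sigma_j}$ and $O(\sqrt\delta)$ for the other letters used. For a hub the entry is $O(\delta)$, because $|G_0/\tilde G_0|(J^j)\to1$. Finally, take $n_i=1/h$ at the auxiliary points. Their entries are then $O(h)$. ∎

### 4.4 Rounds of the billiard

The *billiard* moves in $\{\ell_i\le0\}$ along lines $\ell=\xi+tv$. When a resonant coordinate $\ell_\eta$ reaches zero, $v$ is replaced by $S_\eta v$. Continuity of $\ell$ then replaces $\xi$ by $S_\eta\xi$, with the auxiliary entries omitted.

For $D\subset\{0,\dots,d\}$, the *round $D$* at $\sigma$ reflects every hub and then every *selected* letter. The selected letters are all the $a_j^{\sigma_j}$, together with the $a_j^*$ for $j\in D$. Write $S_{\rm hub}$ for the product of the hub reflections and $S_D$ for the product over the round. A *word* $\mathfrak a$ is a finite sequence of rounds at one vertex, with product $S_{\mathfrak a}$.

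Split the coordinates into hubs and the rest, and put

$$X=-\xi_{\rm hub},\quad W=-c\,\xi_{\rm rest},\qquad V=v_{\rm hub},\quad U=c\,(S_{\rm hub}v)_{\rm rest}.$$

Set $Z=\sum X_l$ and $e=\sum V_l$. In this subsection, implied constants depend only on $d,s,J$. Multiplying the reflections of Lemma 4.6 gives, in the coordinates $(X,W)$ and $(V,U)$ respectively,

$$c^{-2}S_D=\begin{pmatrix}N_D&0\\K_D&0\end{pmatrix}+O(c^{-2}),\qquad c^{-2}S_D^{-1}=\begin{pmatrix}N_D&0\\-K_D&0\end{pmatrix}+O(c^{-2}). \tag{10}$$

Here $N_D=\mathbf C(\mathrm{Id}+E_D)\mathbf C$, and $E_D$ is the coordinate projection onto $D$. Let $\mathbf C_j$ be the $j$th row of $\mathbf C$. The row of $K_D$ is $-\mathbf C_j$ at a selected letter of level $j$. It is $\mathbf C_j$ at the other letters of that level and at gap $j$. It is zero at auxiliary points.

Let $\mathcal K=\{X\ge0,\ \|W\|\le3Z\}$, and use the same notation for velocities. We have $N_D\ge\mathbf C>0$ entrywise. So there is a $\kappa=\kappa(d,J)\in(0,1)$ such that, for large $c$, both matrices in (10) map $\mathcal K\setminus\{0\}$ to nonzero vectors with

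$$X_l\ge3\kappa Z,\qquad \|W\|\le\tfrac32Z,\qquad |W_i|\ge3\kappa Z\ \text{ at letters and gaps}. \tag{11}$$

The signs of these $W_i$ are those of the corresponding rows in (10). Define the compact convex sets

$$\mathcal V=\{e=1,\ V_l\ge2\kappa,\ \|U\|\le2\},\qquad \mathcal V^+=\{e=1,\ V_l\ge\kappa,\ \|U\|\le3\}.$$

Call $(\xi,v,t)$ a *section state* if $e,Z>0$ and

$$v/e\in\mathcal V,\qquad X_l\ge2\kappa Z,\qquad \|W\|\le2Z,\qquad W_j\ge2\kappa Z\ \text{ at gaps},\qquad \tfrac12\le\frac{cte}Z\le2 .$$

**Lemma 4.7 (Every round is admissible).** *For large $c$, all position coordinates of a section state are negative. Suppose also that $v=S_D^{-1}v'$ with $v'\in\mathcal K$. Let $Z',e'$ belong to $S_D\xi$ and $v'$. Then, until time $t'=Z'/(ce')$, the billiard performs exactly the round $D$. Each coordinate is negative except at its own reflection, where its speed is nonzero.*

*Proof.* Scale so that $Z=e=1$. Then $e'\asymp c^{-2}$ and $t'\asymp c^3$. Hub $l$ reaches zero at $t_l=X_l/V_l\asymp1$. A letter $a$, until its own reflection, has position

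$$\ell_a(t)=\frac{tU_a-W_a}{c}-\sum_lk_a^{b_l}\min(X_l,tV_l).$$

For $1/(2c)\le t\le\max t_l$, the first term is $O(1/c)$ and the sum is bounded below by a positive constant. Afterwards the slope is $U_a/c$. By (11), precisely the selected letters reach zero, at times of order $c^2$. They then recede until $t'$.

At gap $j$, the position is $(tU_j-W_j)/c+O(c^{-8})$ until $a_j^{\sigma_j}$ reflects. This is negative at the section. It stays negative because $U_j\le-3\kappa$, and it reaches order $-c$. Afterwards its slope is $O(c^{-3})$, so it changes by only $O(1)$ before $t'$.

After $t_l$, the coordinate of hub $l$ is convex, because letters can only increase its slope. It vanishes at $t_l$, and it is negative at $t'$ since $3\kappa>1/c$. Hence it is negative in between. ∎

The optional letters give control of $d$ ratios.

**Lemma 4.8 (Steering).** *There is a $\gamma_0=\gamma_0(d)>0$ such that the following holds for $J$ and then $c$ large. Fix a vertex and either of the two matrix families in (10). Let $\Lambda$ be a linear map to $\mathbb R^{d+1}$ with $\|\Lambda-(\mathrm{Id}\ \ 0)\|\le\gamma_0$. Let $x$ be a positive vector with $\max x_l\le2\min x_l$. Then there are finite products $S$ from the family for which the directions of $\Lambda S(\mathcal K\setminus\{0\})$ are uniformly as close as desired to that of $x$.*

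*Proof.* Consider the subspaces

$$E(x,\Gamma)=\{(X,W):X-\Gamma W\in\mathbb Rx\},\qquad x>0,\quad \max x_l\le3\min x_l,\quad \|\Gamma\|\le2\gamma_0 .$$

For small $\gamma_0$, the subspace $\Lambda^{-1}(\mathbb Rx)$ has this form.

Given such a subspace, take $D=\{j:x_j\ge\sqrt3\min x_l\}$. The largest and smallest entries of $(\mathrm{Id}+E_D)^{-1}x$ have ratio at most $2$. By (10), the preimage of $E(x,\Gamma)$ under the matrix for $D$ is $E(x',\Gamma')$, where

$$x'=(N_D\mp\Gamma K_D+O(c^{-2}))^{-1}x,\qquad \Gamma'=O(c^{-2}).$$

For small $\gamma_0$ and large $J,c$, this subspace is again of the stated form.

By induction, there are products of every length that send some vector $(x',0)\in\mathcal K\setminus\{0\}$ into $\Lambda^{-1}(\mathbb Rx)$. Birkhoff's theorem shows that the image of the whole cone is close in direction to the image of that vector. Finally, the entries of $\Lambda(X,W)$ have sum at least $Z/2$ on $\mathcal K$, so applying $\Lambda$ preserves closeness of directions. ∎

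### 4.5 Crossing a face

Let $\sigma,\sigma'$ be distinct vertices, and let $I$ be the set of indices where they differ. A *crossing* is a solution of (4) in the open face between them that tends to $\sigma$ as $t\to-\infty$ and to $\sigma'$ as $t\to+\infty$. We require $u=u_{b_0}$ to be its only nonzero resonant mass. The index $0$ will refer to $b_0$.

Near either vertex, define the *offsets*

$$\theta_j=\ell_j-\frac{v_j}{v_0}\Big(\ell_0-\frac2{n_0}\log|v_0|\Big)\qquad(j\in I). \tag{12}$$

They are constant when the velocity is constant, and they are invariant under the scaling of (4). Write $v^\pm,\theta^\pm$ for the limits at $\pm\infty$.

Near a vertex, let $m_i$ denote $u$ and the gap weights indexed by $I$. The equation takes the form

$$\dot m_i=n_iv_im_i,\qquad \dot v=\sum_im_iF_i(m,v),$$

with analytic $F_i$. Indeed, the gap weights are analytic coordinates on the face, and $\mathcal H$ is linear in $\nu$.

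Suppose $v_i^+<0$ for $i\in I\cup\{0\}$. Then $(v^+,\theta^+)$ determines a solution near $+\infty$, uniquely up to time translation. To see this, integrate $\dot v$ once and twice from infinity. Exponential decay makes the resulting integral equations a contraction on a late half-line. This remains true for nearby complex data, so the dependence is analytic. The analogous statement holds at $-\infty$. Exponential decay also shows that the limiting data depend analytically on the solution.

**Lemma 4.9 (Crossings fill the face).** *Let $c$ be large and $h$ sufficiently small. Suppose $v_0^+=-1$ and $-2/c<v_j^+<-1/(2c)$ for $j\in I$.*

1. *Every $\theta^+\in\mathbb R^I$ determines a crossing. Its incoming velocity is within $c^{-9}$ of the vector obtained from $S_{b_0}v^+$ by negating the entries in $I$.*
2. *Put*
$$Y_j=\int_0^{\chi_j}\frac{2\sqrt{(4-x^2)/3}}{1-x^2}\,dx .$$
*For $j\in I$, the speeds $|\dot Y_j|$ lie between two positive constants independent of the crossing.*
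3. *Put $\rho=(v_j^-/v_0^-)_{j\in I}$, and call the crossing* regular *if $\partial\rho/\partial\theta^+$ is invertible. For each fixed $v^+$, the union of the regular crossings is dense in the face.*

*Proof.* All estimates as $h\to0$ below are uniform in $v^+$ and $\theta^+$. Put

$$\beta=8B(b_0,b_0)u,\qquad m=\sum_{j\in I}|\dot\chi_j\dot Y_j|,\qquad f(\chi)=\sqrt{\frac{2+\chi}{2-\chi}} .$$

Here $B$ is evaluated at the current $\chi$, so $\beta$ is a constant multiple of $u/R(b_0)$. By (9), $g_j\dot\zeta_j^2$ and $\tilde g_j\dot\zeta_j^2$ are $O(\sqrt h\,m)$. The coordinate $Y_j$ removes the first term of (6), up to $O(\sqrt h\,m)$. Thus (5), (6), and the estimates in Lemma 4.6 give

$$\partial_t^2\log\beta=-\beta+O(h^{-1/2}m),\qquad \ddot Y_j=(\alpha_j+o(1))f(\chi_j)\frac\beta{n_0}+O(h^{1/2}m). \tag{13}$$

The constants $\alpha_j$ are nonzero and independent of $h$, and $n_0\asymp1/h$. Near the end $\chi_j=\pm1$ of a crossing, $\ell_j=\mp Y_j/n_j+\text{const}+o(1)$. Comparison with the entry $k_j^{b_0}$ therefore gives $|\alpha_j|\le c^{-10}n_j$.

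*Global existence.* Follow the solution backward from $+\infty$, as long as each $\dot Y_j$ stays within a factor two of its limit. Each $\chi_j$ is then monotone, so $m$ and $\int m\,dt$ are $O(1)$. By (13),

$$\sqrt{(\partial_t\log\beta)^2+2\beta}=n_0+O(h^{-1/2}),\qquad \int\beta\,dt\le(2+o(1))n_0. \tag{14}$$

The total change in $\dot Y_j/n_j$ is at most $4c^{-10}+o(1)$. So the assumption persists for all time. This proves part 2 and shows that the solution comes from $\sigma$.

The function $\beta$ is integrable and has bounded logarithmic derivative, so it tends to zero at $-\infty$. Now (14) gives $v_0^-=1+o(1)$, and hence $\int\beta\,dt=(2+o(1))n_0$.

For the other velocity entries, integrate (5). The term involving $\log|R|$ integrates to zero. The terms involving $m$ contribute $O(\sqrt h)$ in our units. The term involving $u$ gives the reflection, up to $o(1)$. This proves part 1.

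*The impulse.* At a zero of $\partial_t\log\beta$, (13) and (14) make the second derivative negative. So $\beta$ has a unique maximum, depending continuously on the data. Place it at $t=0$. On bounded intervals of $\tau=n_0t$, the function $\beta/n_0^2$ converges to $\frac12\operatorname{sech}^2(\tau/2)$. This limit has integral $2$, so $\beta\,dt/n_0$ concentrates at $t=0$. Consequently

$$\rho_j=-v_j^++\alpha_j'f(\chi_j(0))+o(1),\qquad \alpha_j'=\pm2\alpha_j/n_j\ne0. \tag{15}$$

*Position at the impulse.* For $t\ge3/n_0$, we have $\partial_t\log\beta\le-n_0/2$. Hence $\int_0^\infty t\beta\,dt=O(1)$. Part 2 gives $\int_0^\infty tm\,dt=O(1+\|Y(0)\|)$. Integrating (13) twice and substituting in (12), we obtain

$$\hat\theta=Y(0)+O(\sqrt h)\,(1+\|Y(0)\|),$$

where $\hat\theta$ is an invertible affine function of $\theta^+$. For small $h$, this implies $\|\hat\theta-Y(0)\|\le(1+\|\hat\theta\|)/3$.

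Let $g:\mathbb R^I\to\mathbb R^I$ be bounded and continuous. Then $\hat\theta\mapsto\hat\theta-Y(0)+g(\hat\theta)$ maps a large ball to itself. By Brouwer's theorem, the equation

$$Y(0)=g(\hat\theta) \tag{16}$$

has a solution. Constant $g$ shows that $\theta^+\mapsto\chi(0)$ maps onto the open face.

Since $f$ is strictly monotone, we can invert the main term in (15) on a fixed compact box. Absorbing the continuous $o(1)$ term into $g$, we see from (16) that the image of $\rho$ contains an open set. By Sard's theorem, its Jacobian determinant is not identically zero. That determinant is analytic on $\mathbb R^I$, so regular offsets are dense. Part 3 follows. ∎

We next insert a crossing in the billiard, in place of one reflection of $b_0$.

**Lemma 4.10 (Insertion of a crossing).** *Let $x$ lie in the closed face between $\sigma$ and $\sigma'$, and let $\gamma>0$. There are words $\mathfrak a$ at $\sigma$ and $\mathfrak b$ at $\sigma'$, and a compact neighborhood $\mathcal O$ of the directions of $S_{\mathfrak a}\mathcal K$, with the following property.*

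*To each $(\xi,b)\in\mathcal O\times\mathcal V^+$ one can continuously assign a crossing that passes within $\gamma$ of $x$, scaled so that $v^-(\xi,b)$ lies in the relative interior of $\mathcal V$. From a section state with these data, the first coordinates to reach zero are exactly those in $I\cup\{0\}$. If the billiard leaves with the outgoing velocity of the crossing, it completes the first round of $\mathfrak b$ and performs the other rounds. It ends with $\xi$ satisfying (11) and with velocity a positive multiple of $b$.*

*Proof.* Let $\mathfrak b$ consist of the round $\varnothing$, a steering word, and $N$ further rounds $\varnothing$. As $N\to\infty$, the nested cones $S_{\mathfrak b}^{-1}\mathcal K$ shrink to a ray, spanned by some $v^\flat$. Apply Lemma 4.8 to the inverse matrices, with $\Lambda$ the hub part of $c^{-2}S_\varnothing^{-1}$. For large $J,c$, it lets us choose the steering word so that $v^\flat$ satisfies

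$$V_l/V_0\in(0.99,1.01),\qquad U_j/V_0\in(-1.02,-0.98)\ \text{ at gaps}.$$

Then $v^+=S_{b_0}v^\flat/V_0$ satisfies the hypotheses of Lemma 4.9. Choose a regular crossing within $\gamma/2$ of $x$, with incoming ratios $\rho^*$. We have $c\rho_j^*\in(0.97,1.03)$. By (11), its normalized incoming velocity lies in the relative interior of $\mathcal V$. The implicit function theorem provides a continuous family of nearby crossings, parametrized by $(v^+,\rho)$.

Let $\mathfrak a$ consist of a steering word followed by the round $\{1,\dots,d\}$. For that last round, let $\Lambda$ be $c^{-2}$ times its output $(X_0,W_1,\dots,W_d)$, where the $W_j$ are the gap entries. By (10), Lemma 4.8 applies. Steer $W_j/X_0$ toward $c\rho_j^*$ for $j\in I$, and toward $1$ for the other gaps. Then (10) also gives $X_l/X_0\in(1.8,2.2)$ for $l\ge1$.

Given $(\xi,b)$, use the crossing with

$$\rho=(\xi_j/\xi_0)_{j\in I},\qquad v^+\ \text{proportional to}\ S_{b_0}S_{\mathfrak b}^{-1}b .$$

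It exists and passes within $\gamma$ of $x$, provided $N$ is large, the steering is accurate, and $\mathcal O$ is small. The coordinates in $I\cup\{0\}$ vanish together at $t_0=X_0/V_0$. The other hubs would arrive after $3t_0/2$.

After $t_0$, the path is that of the round $\varnothing$ at $\sigma'$, started from $S_{b_0}(\ell(t_0)-t_0v^+)$. By Lemma 4.9, this vector equals $\xi$ with the entries in $I$ negated, up to $O(c^{-8})Z$. So it lies in $\mathcal K$, and the estimates of Lemma 4.7 apply. The one change concerns the gaps in $I$. They start from zero at $t_0$, with negative slope of order $e/c$ until their letters reflect. They too stay negative. Lemma 4.7 handles the remaining rounds. ∎

### 4.6 From the billiard to exact orbits

The configuration is now fixed, and constants may depend on it. Along an exact orbit of $T^2$, interpolate $\ell$ and $v$ linearly between steps.

An *exact section* consists of an orbit with positive weights, a real step index at which it lies in the coordinate neighborhood of a vertex, and a clock reading $t$ at that index. We require $(\ell-tv,v,t)$ to be a section state. The clock advances by one per step. The *error parameter* of the section is

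$$\epsilon=\max\{e,\ |\log e|/Z\}.$$

**Lemma 4.11 (Billiard limit).** *Consider exact sections with $\epsilon\to0$ and with $(\xi/Z,v/e,te/Z)$ convergent. Suppose the limiting billiard performs a fixed finite word as in Lemma 4.7, or a crossing and a word as in Lemma 4.10. In the second case, suppose also that the offsets (12) tend to the incoming offsets of that crossing.*

*Then $\ell/Z$, as a function of $te/Z$, converges uniformly to the billiard path. The final $v/e$ converges to the final billiard velocity. The set of weights visited converges in Hausdorff distance to $w(\sigma)$ in the first case, and to the closure of the crossing curve in the second.*

*Proof.* Keep $e,Z$ at their initial values. Put $\hat\ell_j=\ell_j$ at gaps and $\hat\ell_\eta=\ell_\eta-(2/n_\eta)\log e$. Then $\hat\ell-\ell=o(Z)$. Near a vertex, and while $v=O(e)$, Lemmas 4.3 and 4.5 give the one-step increments

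$$\Delta\hat\ell_i=v_i,\qquad \|\Delta v\|\le Ce^2\sum_i\exp(n_i\hat\ell_i). \tag{17}$$

*Free flight.* Consider $O(Z/e)$ consecutive steps on which every $\hat\ell_i\le-N$. Suppose that, for a fixed $c_1>0$, each coordinate either stays below $-c_1Z$ or has a velocity of fixed sign and modulus at least $c_1e$. Summing geometric series in (17), the total variation of $v/e$ is at most

$$C\exp(-c_2N)+o(1),\qquad c_2>0. \tag{18}$$

Divide the billiard path into short windows around its collision times and the intervals between them. Between windows, all coordinates are strictly negative. In a window, the colliding coordinates have nonzero speed and the others are strictly negative. For large $N$, induction on the steps shows that the hypotheses of (18) persist until a colliding coordinate reaches $-N$. This must happen within its window, because its speed stays positive.

*Collisions.* At that step, $q_w/e$ and $w_\eta/e^2$ are bounded, by Lemma 4.5. Pass to a subsequence on which these quantities and $w$ converge. While they stay bounded, Lemma 4.2 and compactness show that the distance to the cube tends to zero. By Lemma 4.3, the rescaled iteration is an Euler scheme for (4), with step $e$ and local error $o(e)$. It therefore converges on bounded time intervals to the solution with the limiting data.

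In an ordinary window, the only small nodes present in this solution are hubs alone or letters alone. They do not interact, so each is reflected. After a bounded rescaled time they are below $-N$ and receding. The velocity has undergone their reflections, up to an error that vanishes as $N\to\infty$. Colliding nodes absent from this solution retain their positive speeds. Free flight resumes until they arrive, and the argument is repeated at most finitely many times.

In the crossing window, we also need the offsets. During the approach, (17) gives

$$\|\Delta\theta\|\le Ce\,(1+|\hat\ell_0|)\sum_i\exp(n_i\hat\ell_i).$$

While the offsets are bounded, $\hat\ell_j=(v_j/v_0)\hat\ell_0+O(1)$ for $j\in I$. All other coordinates, apart from $\hat\ell_0$, are below $-c_1Z$. So the total change in $\theta$ also satisfies a bound of the form (18), and the offsets remain bounded.

These bounds hold for every large $N$. Hence the limiting solution extends to $-\infty$ and has the prescribed incoming velocity and offsets. By uniqueness it is the prescribed crossing. Follow it until its small coordinates at $\sigma'$ are below $-N$, and resume free flight.

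Each collision lasts $O(1/e)$ steps and changes $\ell/Z$ by $o(1)$. Letting $N\to\infty$ proves all the assertions. ∎

It remains to choose initial data that meet infinitely many requirements. Say that a continuous map $\hat v:\mathcal X\to\mathcal V$, on a compact metric space, *covers* if it has the following property. For every nonempty compact convex set $\mathcal B$ in a Euclidean space and every continuous $g:\mathcal X\times\mathcal B\to\mathcal V\times\mathcal B$, there is a point with

$$g(x,\beta)=(\hat v(x),\beta).$$

In particular, $\mathcal X$ is nonempty. The identity of $\mathcal V$ covers, by Brouwer's theorem.

**Lemma 4.12 (Propagation of covering).** *Let $\hat v$ cover, and let $F:\mathcal X\times\mathcal V^+\to\mathcal V$ be continuous. Put*

$$\mathcal Y=\{(x,b):\hat v(x)=F(x,b)\}.$$

*Suppose $\hat v':\mathcal Y\to\{e=1\}$ is continuous and $\|\hat v'(x,b)-b\|\le\kappa$ in the coordinates $(V,U)$. Then the restriction of $\hat v'$ to $\mathcal X'=\{\hat v'\in\mathcal V\}$ covers.*

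*Proof.* Given $g=(g_1,g_2)$ on $\mathcal X'\times\mathcal B$, extend it to $\mathcal X\times\mathcal V^+\times\mathcal B$. Extend $E=b-\hat v'$ to $\mathcal X\times\mathcal V^+$, with values in the $\kappa$-ball of $\{e=0\}$. Then $g_1+E$ takes values in $\mathcal V^+$.

Apply the covering property, with auxiliary set $\mathcal V^+\times\mathcal B$, to the map $(F,\ g_1+E,\ g_2)$. At the resulting point, $(x,b)\in\mathcal Y$, $\hat v'=b-E=g_1\in\mathcal V$, and $\beta=g_2$. ∎

**Proposition 4.13 (Prescribed visits).** *Let $\sigma^0,\sigma^1,\dots$ be vertices, with consecutive ones distinct. Let $x_k$ lie in the closed face between $\sigma^k$ and $\sigma^{k+1}$, and let $\gamma_k>0$. There is an orbit of $T^2$ with positive weights whose tail splits into consecutive finite time intervals with the following property.*

*For each $k$ there is a crossing $\Gamma_k$ from $\sigma^k$ to $\sigma^{k+1}$, as in Lemma 4.9, that passes within $\gamma_k$ of $x_k$. The weights visited in the $k$th interval are within Hausdorff distance $\gamma_k$ of $w(\Gamma_k)$.*

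*There is also an orbit with positive weights converging to any given vertex. Along all these orbits, $M_w/M_\star>0$ at every node.*

*Proof.* A *family* is a continuous family of exact sections at one vertex, indexed by a compact metric space, for which $\hat v=v/e$ covers.

*Starting.* Fix $\xi/Z$ satisfying the section inequalities. For $b\in\mathcal V$, prescribe $v=eb$, $t=Z/(ce)$, and $\ell=\xi+tv$. All entries of $\ell/Z$ are uniformly negative, by Lemma 4.7. For small $e$ and large $Z$, Lemma 4.5 realizes these data by positive weights. This gives a family with arbitrarily small $\epsilon$.

*Performing a word.* For a fixed word $\mathfrak a$, let $F(x,b)$ be the normalization of $S_{\mathfrak a}^{-1}b$. On $\mathcal Y$, follow each exact orbit to the final time predicted by the billiard. That time is continuous in $(x,b)$.

Suppose $\epsilon$ is below a threshold depending on the word. By Lemma 4.11 and compactness, the final normalized velocity is then within $\kappa$ of $b$. The position and clock inequalities for a section also hold, because (11) leaves a margin. Lemma 4.12 produces a new family. Lowering the threshold makes the agreement with the billiard as accurate as desired.

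Each round multiplies $e$ by a factor of order $c^{-2}$ and $Z$ by a factor of order $c^2$, with constants independent of $c$. For our large $c$, it therefore at least halves $\epsilon$. So the round $\varnothing$ can be repeated indefinitely, and it brings $\epsilon$ below any later threshold.

*Performing a crossing.* Take the words of Lemma 4.10, and first perform $\mathfrak a$. For small $\epsilon$, the directions of all $\xi(x)$ then lie in $\mathcal O$. Define $F(x,b)$ from $v^-=v^-(\xi(x),b)$ by replacing, for $j\in I$, its entry $v_j^-$ with

$$v_0^-\;\frac{\xi_j(x)-\theta_j^-(\xi(x),b)}{\xi_0(x)-(2/n_0)\log\big(e(x)v_0^-\big)} .$$

Since $v_j^-/v_0^-=\xi_j/\xi_0$, this is a change of size $O(\epsilon)$. Hence $F$ takes values in $\mathcal V$. On $\mathcal Y$, the offsets (12) are exactly the required $\theta^-$. Lemmas 4.11 and 4.12 give a family at $\sigma'$, whose orbits have made the crossing and performed $\mathfrak b$. The parameter $\epsilon$ has again decreased.

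*Induction.* Before the $k$th crossing, repeat the round $\varnothing$ until $\epsilon$ is small enough for that crossing to have accuracy $\gamma_k$. Require also that all subsequent rounds $\varnothing$ stay within $\gamma_k$ of their vertex. Assign the waiting rounds after each crossing to its time interval.

We obtain a sequence of nonempty compact parameter spaces. Each projects continuously to the preceding one without changing the initial weight. Their inverse limit is nonempty, and any point of it gives the required orbit. Using only waiting rounds gives an orbit converging to a vertex. All these orbits stay in a small neighborhood of the cube, where $M_w/M_\star>0$ at the nodes. ∎

### 4.7 Conclusion

*Proof of Theorem 1.1.* Take the configuration constructed above. It has $(s+1+d)+(4d+3)=n$ distinct nodes. Translate them to be positive, and let $A$ be the resulting diagonal matrix. Put $\iota(\chi)=\sqrt{w(\chi)}$, coordinatewise. Each entry of $w(\chi)$ is affine in each $\chi_j$.

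For an orbit from Proposition 4.13, let $r_0$ be the positive square root of its initial weight. By (1), the coordinates of $y_{2k}$ at equality nodes remain positive. When $\gamma_k\to0$, those at resonant nodes tend to zero. So $\Omega(r_0)$ consists of the square roots of the limiting weights. The odd residuals also have nonzero coordinates, because $p_w$ is close to $P$, which vanishes at no node.

For part 1, the case of a single vertex is contained in the proposition. Otherwise, choose a countable dense subset of each face of $K$ of positive dimension. List the pairs consisting of such a face and one of its chosen points, with each pair repeated infinitely often.

The edges of $K$ form a connected graph. We can therefore move along edges of $K$ to a vertex of the next listed face, and then cross that face near the listed point. Apply Proposition 4.13 to this itinerary, with $\gamma_k\to0$. Every crossing lies in $K$, and every point of $K$ is approached infinitely often. Hence $\Omega(r_0)=\iota(K)$.

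For part 2, alternate between two opposite vertices of the cube. Choose $x_k\in K\times\{0\}$ with set of subsequential limits $K\times\{0\}$, and let $\gamma_k\to0$. Then $\iota(K\times\{0\})\subset\Omega(r_0)$.

Conversely, a limit point in the middle section is a limit of points of $\Gamma_k$ with $\chi_d\to0$. Compare each of them with a point of the same $\Gamma_k$ within $\gamma_k$ of $x_k$. Their $Y_d$-coordinates differ by $o(1)$. By part 2 of Lemma 4.9, all their $Y$-coordinates differ by $o(1)$. Since $\chi_j$ is a Lipschitz function of $Y_j$, the limit lies in $K\times\{0\}$. ∎

*Proof of Corollary 1.2.* Let $\Sigma$ be a connected simplicial complex on $\{1,\dots,d\}$. The set

$$\{x\in[0,1]^d:\ \max_jx_j=1,\ \operatorname{supp}x\in\Sigma\}$$

is a union of closed faces of $[0,1]^d$. The map $x\mapsto x/\sum_jx_j$ is a homeomorphism from it onto the standard realization of $\Sigma$. Apply part 1 of the theorem. The second assertion follows because every compact smooth manifold has a finite triangulation. ∎
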